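# Distributed Bundle Adjustment in Two Rounds with Polylogarithmic Communication, Away from the Epipoles

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much must be communicated to solve a bundle adjustment problem when every camera keeps its own measurements and the correspondences are known. We give a randomized two-round protocol that leaves a root node with a small weighted subset of the tracks. The reprojection cost of this subset, with points optimized in homogeneous coordinates at positive depth, is within a factor $1\pm\varepsilon$ of the full cost. This holds simultaneously for all *regular* camera configurations: those with well-conditioned cameras, overlapping views, and no measurement close to an epipole. For fixed regularity and view-graph degree, each camera exchanges $\varepsilon^{-2}$ bits times a polynomial in the word length and the logarithm of the problem size. No initialization or noise model is needed. We also prove that one round requires communication linear in the number of points, that so does any number of rounds if measurements may approach the epipoles, and that the factor $\varepsilon^{-2}$ is optimal.

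## 1. Introduction

Dense matching can attach a measurement to nearly every pixel of an image, so a reconstruction may contain vastly more points than cameras. When the images are spread over many machines, bundle adjustment [19] has to combine measurements that are stored in different places. This paper studies how much of that data needs to move.

Eriksson, Bastian, Chin and Isaksson [6] proposed to partition the cameras among nodes, down to one camera per node, and to reconcile the nodes' copies of the 3D points at a root node by Douglas–Rachford splitting. They identified a trade-off: finer partitions give cheaper subproblems but more iterations, and every iteration pays for communication. Their nodes transmit all shared points in every round. This raises the question of how much of the cost belongs to the algorithm and how much to the problem.

Later work reduced the cost in several ways. Mayer [13] used covariance information to lower the number of iterations, Tian et al. [17] skipped uploads that have changed little, and Fan et al. [7] gave an accelerated decentralized method. Zhang et al. [22] partitioned the points instead. This makes rounds cheap once each track has been collected on one machine, which is itself a linear amount of communication if the data start at the cameras. Tian and How [18] applied spectral sparsification to rotation averaging and translation estimation. To our knowledge, no earlier method for camera-partitioned bundle adjustment has a worst-case relative-error guarantee with communication sublinear in the number of points.

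A second line of work concerns coresets. Zhang and Chin [21] constructed them for $\ell_\infty$ triangulation with known cameras. For data whose coordinates are split among parties, Huang et al. [8] treated regression and $k$-means under assumptions on the data, and the sketches of Munteanu and Omlor [14] apply to losses of linear models. Reprojection error is not of this kind. The error of a track is the value of a nonconvex triangulation problem, and no camera can tell on its own which tracks matter. Uniform sampling also fails, because a single track off a dominant plane can carry the entire cost of a wrong configuration.

We show that two rounds suffice, with messages polylogarithmic in the number of points, to approximate the objective at all regular configurations at once (Theorem 4.1). The message length is polynomial in the degree of the view graph and in the inverse of the regularity parameter. The result covers the usual robust losses, applied per track. Neither the second round nor the condition on the epipoles can be dropped (Theorem 5.1). These are results about communication: the root must still solve the reduced nonconvex problem.

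The main step is geometric. Away from the epipoles, the inconsistency of two or three rays is comparable to the norm of a *sum of terms that each depend on one ray*. The identities involved are classical, namely the oriented epipolar constraint [20] and the law of sines. What we prove is that they control the error uniformly over all shapes of camera triangle, including collinear ones, and that they can be linearized in features that do not depend on the poses.

The remaining tools come from data streams and coresets. We use signed hashing [4], recursive subsampling [2, 9], sensitivities [12], and the detection of important rows by leverage scores within random groups [5, 15].

Section 2 defines the problem. Section 3 develops the separable form of the constraints, section 4 presents and analyses the protocol, and section 5 proves the lower bounds.

## 2. Projective Geometry and Bundle Adjustment

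There are $m$ cameras and $n$ tracks. Track $j$ is seen by a set $V_j$ of at least two cameras. Its measurement in camera $i\in V_j$ is $u_{ij}\in[-1,1]^2$, with coordinates that are multiples of $2^{-B}$. Each camera shares tracks with at most $\Delta$ others. We put $D=\Delta+1$, so that $|V_j|\le D$.

A *configuration* $P$ consists of matrices $P_i=M_i[\,I\mid -c_i\,]$ with $M_i$ invertible. A homogeneous point $X=(x,w)\in\mathbb R^4$ has depth $P_{i3}X$ and projection $\pi(P_i,X)=(P_{i1}X,P_{i2}X)/P_{i3}X$. The error of track $j$ is

$$g_j(P)=\inf\Big\{\sum_{i\in V_j}|u_{ij}-\pi(P_i,X)|^2\ :\ X\in\mathbb R^4,\ P_{i3}X>0\ \text{ for all } i\in V_j\Big\}.\tag{1}$$

The sign of $w$ is free, so points may pass through infinity, as in the homogeneous parametrization of [19]. A *loss* is a nondecreasing concave function $\psi:[0,\infty)\to[0,\infty)$ with $\psi(0)=0$. The objective is

$$F_\psi(P)=\sum_{j=1}^n\psi(g_j(P)).\tag{2}$$

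For $\psi(s)=s$ this equals the cost of [6], minimized over the points, whenever the optimal points have positive depths. Other choices of $\psi$ give the Huber, Cauchy and truncated quadratic losses.

Let $r_i(u)$ be the unit vector along $M_i^{-1}(u,1)$, and write $r_{ij}=r_i(u_{ij})$. Fix $\gamma\le 1/2$ with $1/\gamma$ an integer.

**Definition 2.1.** A configuration is *$\gamma$-regular* if the following hold.

- **(R1)** Every $M_i$ has condition number at most $1/\gamma$.
- **(R2)** For every $j$ and distinct $i,i'\in V_j$, we have $c_i\ne c_{i'}$ and $\sin\angle(r_{ij},c_{i'}-c_i)\ge\gamma$.
- **(R3)** For every $j$, some point has positive depth and a projection of norm at most $1/\gamma$ in all cameras of $V_j$.

Calibrated cameras satisfy (R1) automatically. Condition (R2) keeps measurements away from the epipoles, and (R3) says that the views overlap. Baseline lengths, depth ratios and collinearity of the centres are unrestricted, and $P$ need not fit the data well.

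We use the finest partition considered in [6], which any coarser partition can simulate. Camera $i$ alone knows the $u_{ij}$, and it communicates with a root node. All nodes know the sets $V_j$ and share a source of random bits. In a *round*, the root may send a message to each camera, and each camera replies.

Throughout, $b=B+\lceil\log_2(mn/\gamma)\rceil$ and $C$ denotes absolute constants. We write $x\lesssim y$ for $x\le\gamma^{-C}y$. A quantity is *small* if it is at most $\gamma^C$ for a sufficiently large $C$. Thus a quantity that is not small is $\gtrsim1$.

## 3. Separable Multi-View Constraints

Call unit vectors $(v_i)_{i\in\tau}$ *consistent* if, for some $(x,w)$, each $x-wc_i$ is a positive multiple of $v_i$. For unit vectors $r=(r_i)_{i\in\tau}$ let

$$\alpha(r)=\inf\{\max_{i}|r_i-v_i| : v\text{ consistent}\}\le 2 .$$

For $\tau\subseteq V_j$ write $\alpha_j^\tau(P)=\alpha((r_{ij})_{i\in\tau})$ and $\alpha_j=\alpha_j^{V_j}$. Clearly $\alpha_j^\tau\le\alpha_j$.

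**Lemma 3.1.** *If $P$ is $\gamma$-regular, then $\alpha_j^2\lesssim g_j\lesssim D\alpha_j^2$.*

*Proof.* Scale $M_i$ by a positive number so that $\|M_i^{-1}\|=1$ and $\|M_i\|\le1/\gamma$. Then $|M_i^{-1}(u,1)|\ge\gamma$, so $u\mapsto r_i(u)$ is $(2/\gamma)$-Lipschitz. Every $X$ feasible in (1) gives consistent vectors $r_i(\pi(P_i,X))$. This proves the first bound.

The third coordinate of $M_ir_{ij}$ is at least $1/\sqrt3$. If $|v-r_{ij}|\le\gamma/4$, then $M_iv$ has third coordinate above $0.32$ and represents an image point within $8|v-r_{ij}|/\gamma$ of $u_{ij}$. This proves the second bound when $\alpha_j<\gamma/4$. Otherwise (R3) gives $g_j\le D(\sqrt2+1/\gamma)^2\lesssim D\alpha_j^2$. ∎

### 3.1. Two and Three Views

Let $\tau$ be a set of two or three cameras with distinct centres. A nonzero vector is *$\gamma$-clear* for $i\in\tau$ if its angle with each baseline from $c_i$ to another centre in $\tau$ has sine at least $\gamma$. It is *clear* if these sines are positive.

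**Lemma 3.2 (Separation).** *There are maps $\varphi_i$, $i\in\tau$, from clear vectors to $\mathbb R^7$, invariant under positive scaling, with the following properties.*

*(a) On the complex ball of radius $\gamma/40$ about any $\gamma$-clear unit vector, $\varphi_i$ has a holomorphic extension with $|\varphi_i|\lesssim1$.*

*(b) For $\gamma$-clear unit vectors $r_i$, the residual $e=|\sum_{i\in\tau}\varphi_i(r_i)|$ satisfies $\alpha(r)\lesssim e\lesssim\alpha(r)$.*

*Proof.* For $\zeta\in\mathbb R^2\setminus\{0\}$ put $\operatorname{Lg}\zeta=(\log|\zeta|,\ \zeta/|\zeta|)\in\mathbb R^3$. Polar coordinates give

$$|\zeta-\zeta'|\le2\max(|\zeta|,|\zeta'|)\,|\operatorname{Lg}\zeta-\operatorname{Lg}\zeta'|.\tag{3}$$

*Construction.* Label three cameras so that $c_1c_2$ is a longest side of their triangle. Let $\nu$ be a unit normal to a plane containing the centres. For $ik\in\{12,13,32\}$, let $t_{ik}$ be the unit vector from $c_i$ to $c_k$, and put

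$$\nu_{ik}=\nu\times t_{ik},\qquad p_{ik}(r)=(\nu_{ik}\cdot r,\ \nu\cdot r),\qquad E_{ik}(r)=\frac{p_{ik}(r)}{|p_{ik}(r)|}.$$

Thus $p_{ik}$ is the orthogonal projection along a baseline.

Let $\theta$ be the angle between $t_{13}$ and $t_{32}$, and let $\eta=|t_{13}-t_{32}|=2\sin(\theta/2)$. The angle at $c_3$ is the largest in the triangle, so $\theta\le2\pi/3$. Since $t_{12}$ is a positive combination of $t_{13}$ and $t_{32}$, any two of the $\nu_{ik}$ differ by at most $\eta$. If $\eta>0$, define

$$\chi_1=\frac{\operatorname{Lg}p_{12}-\operatorname{Lg}p_{13}}{\eta},\quad \chi_2=\frac{\operatorname{Lg}p_{32}-\operatorname{Lg}p_{12}}{\eta},\quad \chi_3=\frac{\operatorname{Lg}p_{13}-\operatorname{Lg}p_{32}}{\eta}.\tag{4}$$

If $\eta=0$, then $c_3=(1-\kappa)c_1+\kappa c_2$ with $0<\kappa<1$, and the three projections coincide. In that case put $s(r)=t_{12}\cdot r/|p_{12}(r)|$ and $(\chi_1,\chi_2,\chi_3)=((1-\kappa)s,\ \kappa s,\ -s)$. Finally, padding with zeros where needed, set

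$$\varphi_1=(E_{12},E_{13},\chi_1),\qquad\varphi_2=(-E_{12},0,\chi_2),\qquad\varphi_3=(0,-E_{13},\chi_3).$$

For two cameras take $\varphi_1=E_{12}=-\varphi_2$. All these maps are invariant under positive scaling.

Suppose that the vectors $y_i=x-wc_i$ are clear. Then $p_{ik}(y_i)=p_{ik}(y_k)$. When $\eta=0$ we also have $y_3=(1-\kappa)y_1+\kappa y_2$. In all cases it follows that

$$\sum_{i\in\tau}\varphi_i(y_i)=0.\tag{5}$$

*Proof of (a).* Let $\gamma\le|\zeta|\le1$. On the complex ball $|\xi-\zeta|\le\gamma/5$, the number $Q=\xi_1^2+\xi_2^2$ is within $|\zeta|^2/2$ of $|\zeta|^2$. Hence $\operatorname{Lg}\xi=(\tfrac12\log Q,\ \xi/\sqrt Q)$, with principal branches, is holomorphic and $\lesssim1$ there. By Cauchy's estimate, its derivative is $\lesssim1$ on the ball of radius $\gamma/10$.

This handles $E_{ik}$ and $s$, and also (4) when $\eta>\gamma/40$. When $0<\eta\le\gamma/40$, the two arguments of $\operatorname{Lg}$ in $\chi_i$ differ by at most $2\eta$ and lie in one such ball of radius $\gamma/10$. The derivative bound then gives $|\chi_i|\lesssim1$.

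*The bound $e\lesssim\alpha$.* By (a), each $\varphi_i$ has Lipschitz constant $\lesssim1$ within distance $\gamma/80$ of $r_i$. If $\alpha$ is small, compare $r$ with a nearby consistent tuple and use (5). Otherwise $e\lesssim1\lesssim\alpha$.

*The bound $\alpha\lesssim e$.* We may assume that $e$ is small. Rotate $r_2$ about $t_{12}$ to a vector $r_2'$ with $E_{12}(r_2')=E_{12}(r_1)$. Then $|r_2'-r_2|\le e$, so $r_2'$ is $\gamma/2$-clear. Put

$$y_1=r_1/|p_{12}(r_1)|,\qquad y_2=r_2'/|p_{12}(r_2')|.$$

These vectors have norms in $[1,1/\gamma]$ and the same image under $p_{12}$. Hence $y_1-y_2=w(c_2-c_1)$ for some $w$. With $x=y_1+wc_1$ we get $y_i=x-wc_i$ for $i=1,2$. This settles the case of two cameras. For three, put $y_3=x-wc_3$. It remains to show that

$$y_3\neq0\quad\text{and}\quad\big|\,y_3/|y_3|-r_3\big|\lesssim e.\tag{6}$$

Because $c_1c_2$ is a longest side, $|y_3|\le|y_1|+|y_1-y_2|\le3/\gamma$. Also $|p_{13}(y_3)|=|p_{13}(y_1)|\ge\gamma$ and $|p_{32}(y_3)|=|p_{32}(y_2)|\ge\gamma/2$. So $y_3$ is $\gamma^2/6$-clear. Identity (5) and the Lipschitz bound for $\varphi_2$ give

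$$|\varphi_3(r_3)-\varphi_3(y_3)|\lesssim e.\tag{7}$$

Scale $r_3$ and $y_3$ positively to vectors $q$ and $q'$ for which $\zeta=p_{13}(q)$ and $\zeta'=p_{13}(q')$ have unit length. Then $1\le|q|,|q'|\lesssim1$, and $|\zeta-\zeta'|\lesssim e$ by (7). For (6) it suffices to prove $|q-q'|\lesssim e$. If $\eta=0$, the $\chi_3$ component of (7) bounds the remaining coordinate $t_{13}\cdot(q-q')$, and we are done.

If $\eta>0$, let $\hat\nu=(\nu_{32}-\nu_{13})/\eta$. This unit vector satisfies $|\hat\nu\cdot t_{13}|=\cos(\theta/2)\ge1/2$. It therefore suffices to prove $|\sigma-\sigma'|\lesssim e$ for $\sigma=\hat\nu\cdot q$ and $\sigma'=\hat\nu\cdot q'$. Define

$$\Theta(\zeta,\sigma)=\operatorname{Lg}(\zeta+(\eta\sigma,0))-\operatorname{Lg}\zeta .$$

Since $p_{32}(q)=\zeta+(\eta\sigma,0)$, and likewise for $q'$, inequality (7) gives $|\Theta(\zeta,\sigma)-\Theta(\zeta',\sigma')|\lesssim\eta e$. There are two cases.

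- Suppose $\eta|\sigma|\le1/2$. The second derivatives of $\operatorname{Lg}$ are bounded outside the disc of radius $1/2$, so $\Theta(\cdot,\sigma)$ is $O(\eta|\sigma|)$-Lipschitz along the unit circle. Hence $|\Theta(\zeta',\sigma)-\Theta(\zeta',\sigma')|\lesssim\eta e$. Now (3) gives $\eta|\sigma-\sigma'|\lesssim\eta e$.
- Suppose $\eta|\sigma|>1/2$. Then $\eta\gtrsim1$. We have $|\operatorname{Lg}p_{32}(q)-\operatorname{Lg}p_{32}(q')|\lesssim e$, so (3) and $|\zeta-\zeta'|\lesssim e$ give $\eta|\sigma-\sigma'|\lesssim e$.

In both cases $|\sigma-\sigma'|\lesssim e$, which proves (6). ∎

**Lemma 3.3.** *If $P$ is $\gamma$-regular, then $\alpha_j\lesssim\max_\tau\alpha_j^\tau$, where $\tau$ ranges over the pairs and triples in $V_j$.*

*Proof.* We may assume that the maximum $\bar\alpha$ is small. Give the labels 1 and 2 to two cameras of $V_j$ at the greatest distance. The point $(x,w)$ built in the previous proof depends only on their centres and rays. Each other camera of $V_j$ can serve as camera 3, with residual $e\lesssim\bar\alpha$. By (6), this one point matches all rays of the track to within $\lesssim\bar\alpha$. ∎

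### 3.2. Features Independent of the Poses

The maps $\varphi_i$ depend on the unknown configuration. We replace them by fixed features. Partition $[-1,1]^2$ into square cells of side $\gamma^2/200$. Let $N=Cb$ with $C$ sufficiently large, write $(U_1,U_2)=2^Bu$, and define

$$\Phi(u)=\big(\mathbf 1[u\in Z]\,U_1^{k_1}U_2^{k_2}\big)_{Z\text{ a cell},\ k_1+k_2\le N}.$$

Fix a set $J$ of tracks. For a pair or triple $\tau$, let $J_\tau=\{k\in J:\tau\subseteq V_k\}$, and for $k\in J_\tau$ put

$$a_k^\tau=(\Phi(u_{ik}))_{i\in\tau}\in\mathbb Z^d,\qquad d=O(\gamma^{-4}b^2),$$

padding with zeros for pairs. Each block of $a^\tau_k$ is known to one camera.

We measure the redundancy of a track $j\in J$ by

$$\mu_j=\inf\Big\{\sum_{k\in J}\min\Big(1,\frac{g_k(P)}{g_j(P)}\Big)\ :\ P\text{ is }\gamma\text{-regular},\ g_j(P)>0\Big\}\in[1,\infty].$$

Every loss satisfies $\psi(g_k)\ge\min(1,g_k/g_j)\,\psi(g_j)$. Hence, for all $\gamma$-regular $P$,

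$$\psi(g_j(P))\le\mu_j^{-1}\sum_{k\in J}\psi(g_k(P)).\tag{8}$$

We need three facts from real algebraic geometry. The first two are cases of quantifier elimination [1, Theorem 14.16], and the third is from [16].

- **(A1)** Consider a prenex formula over the reals with a bounded number of variables, whose polynomials have bounded degree and $O(b)$-bit integer coefficients. It has a quantifier-free equivalent whose polynomials have bounded degree and $O(b)$-bit integer coefficients. These bounds do not depend on the number of polynomials.
- **(A2)** An existential formula with four bound and $f$ free variables, and with $s$ polynomials of degree at most $\delta\ge2$, has a quantifier-free equivalent with $(s\delta)^{O(f)}$ polynomials of degree $\delta^{O(1)}$.
- **(A3)** Any $s$ polynomials of degree at most $\delta$ in $f$ variables realize at most $(Cs\delta)^f$ sign vectors.

**Proposition 3.4 (Linear witness).** *There is an integer $K=D\gamma^{-C}$ with the following property. For every $j\in J$ with $\mu_j<\infty$, there are a pair or triple $\tau\subseteq V_j$ and a vector $z\in\mathbb R^d$ such that*

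$$a_j^\tau\cdot z=1,\qquad\sum_{k\in J_\tau}\min\big(1,(a_k^\tau\cdot z)^2\big)\le K\mu_j.\tag{9}$$

*Proof.* Choose $P$ attaining $\mu_j$ within a factor 2. By Lemmas 3.1 and 3.3, some $\tau$ has $g_j(P)\lesssim D\,\alpha_j^\tau(P)^2$. For $k\in J_\tau$ put $\beta_k=\alpha_k^\tau(P)/\alpha_j^\tau(P)$. Lemma 3.1 gives

$$\beta_k^2\lesssim D\,g_k(P)/g_j(P).\tag{10}$$

The number $\alpha_j^\tau(P)$ may be too small for the features to resolve, so we first change the configuration. Let $\Sigma$ be the set of $s>0$ for which there are cameras $P'=(P_i')_{i\in\tau}$ such that:

- (R1) holds, and the rays of all tracks in $J_\tau$ are $\gamma$-clear within $\tau$;
- $\alpha_j^\tau(P')\ge s$;
- $\alpha_k^\tau(P')\le s\lceil n\beta_k\rceil/n$ for every $k\in J_\tau$ with $\beta_k\le1$.

The set $\Sigma$ contains $\alpha_j^\tau(P)$. Each individual condition is a first-order formula of bounded size in $(P',s)$ with $O(b)$-bit integer coefficients. Apply (A1) to each condition, and then once more to eliminate the at most 36 variables of $P'$. This describes $\Sigma$ by the signs of univariate integer polynomials of bounded degree with $O(b)$-bit coefficients.

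By Cauchy's root bound, the positive roots of these polynomials are at least $2^{-O(b)}$. Membership in $\Sigma$ is constant between zero and the least such root. So $\Sigma$ contains some $s\ge2^{-O(b)}$. Fix this $s$ and a corresponding $P'$.

Apply Lemma 3.2 at $P'$ and keep the coordinate of the residual that is largest for track $j$. We obtain real functions $f_i(u)$, each a coordinate of $\varphi_i(r_i(u))$, such that

$$\Big|\sum_{i\in\tau}f_i(u_{ij})\Big|\ge\gamma^{C_1}s,\qquad\Big|\sum_{i\in\tau}f_i(u_{ik})\Big|\lesssim\alpha_k^\tau(P')\quad(k\in J_\tau),$$

for an absolute constant $C_1$.

By Lemma 3.2(a), scale invariance and (R1), $f_i$ is holomorphic and $\lesssim1$ on the complex ball of radius $\gamma^2/40$ about each $u_{ik}$ with $k\in J_\tau$. Cells have diameter less than half this radius. On each cell containing such a measurement, the degree-$N$ Taylor polynomial at that measurement therefore approximates $f_i$ with error $\lesssim2^{-N}$. By the choice of $N$, some $z'\in\mathbb R^d$ satisfies

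$$\Big|a_k^\tau\cdot z'-\sum_{i\in\tau}f_i(u_{ik})\Big|\le\frac{\gamma^{C_1}s}{2n}\qquad(k\in J_\tau).$$

Put $z=z'/(a_j^\tau\cdot z')$. If $\beta_k\le1$, then $|a_k^\tau\cdot z|\lesssim\beta_k+1/n$. If $\beta_k>1$, we bound the truncated term by 1. In both cases (10) gives

$$\min\big(1,(a_k^\tau\cdot z)^2\big)\lesssim D\min\big(1,g_k(P)/g_j(P)\big)+n^{-2}.$$

Summing over $k$ and using $\mu_j\ge1$ proves (9). ∎

## 4. Distributed Bundle Adjustment

Proposition 3.4 says that an important track stands out along some linear functional of the features. The root can detect such tracks without knowing the functional.

Let $(a_k)_{k\in S}$ be vectors in $\mathbb R^d$ indexed by a set of tracks, and let $h$ and $R$ be positive integers. Their *$(h,R)$-sketch* consists of $R$ independent repetitions of the following procedure.

1. Assign each $k$, independently and uniformly, one of $G=1000h$ groups, one of $32d$ buckets within that group, and a sign.
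2. For each bucket, record the signed sum of its vectors.

For the vectors $a_k^\tau$, each camera can compute its own block of every bucket sum.

To decode, form for each group the matrix whose rows are its bucket sums $A_1,A_2,\dots$. The leverage score of $A_q$ is $\max_z (A_q\cdot z)^2/\sum_{q'}(A_{q'}\cdot z)^2$, with $0/0=0$. *Mark* the buckets whose score is at least $1/2$. The scores sum to the rank, so at most $2d$ buckets per group are marked. *Report* each $k\in S$ whose bucket is marked in at least half of the repetitions.

With $C_0$ a large constant, set

$$L=R=C_0b,\qquad\Lambda=C_0D^2b,\qquad H=\lceil4\Lambda L^2/\varepsilon^2\rceil,\qquad h=7KH.$$

**Algorithm 1: Two-Round Distributed Bundle Adjustment**

Split the tracks into classes according to the least index in $V_j$. Process all classes $J$ in parallel, as follows.

- **Shared randomness.** Put $S_0=J$. For $\ell<L$, form $S_{\ell+1}$ by keeping each member of $S_\ell$ independently with probability $1/2$.
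- **Round 1.** For each $\ell\le L$ and each pair or triple $\tau$ with $J_\tau\neq\emptyset$, the cameras in $\tau$ send their blocks of an independent $(h,R)$-sketch of $(a_k^\tau)_{k\in S_\ell\cap J_\tau}$.
- **Decoding.** The root aborts if some sketch reports $16dG$ or more tracks. Otherwise it lets $T_\ell\subseteq S_\ell$ be the union of the reports at level $\ell$. Each reported track $j$ gets weight $\omega_j=2^\ell$, where $\ell$ is the first level with $j\in T_\ell$.
- **Round 2.** The root requests and receives the measurements of the reported tracks.

The output is the set $T$ of all reported tracks, with their weights and measurements.

### 4.1. Approximation Analysis

**Theorem 4.1.** *Let $0<\varepsilon<1$. For arbitrary measurements in the model of section 2, Algorithm 1 uses two rounds, and each camera exchanges at most $(\Delta b/\gamma)^C\varepsilon^{-2}$ bits. With probability at least $1-1/(2mn)$, it outputs at most $m(\Delta b/\gamma)^C\varepsilon^{-2}$ tracks, and*

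$$(1-\varepsilon)F_\psi(P)\ \le\ \sum_{j\in T}\omega_j\,\psi(g_j(P))\ \le\ (1+\varepsilon)F_\psi(P)\tag{11}$$

*holds simultaneously for all $\gamma$-regular configurations $P$ and all losses $\psi$.*

We first analyse one sketch.

**Lemma 4.2.** *Fix vectors $(a_k)_{k\in S}$ with $|S|\le n$. Except with probability $ne^{-0.18R}+n^82^{-R}$, their $(h,R)$-sketch reports fewer than $16dG$ tracks, including every $j\in S$ for which some $z$ satisfies $a_j\cdot z=1$ and $\sum_{k\in S}\min(1,(a_k\cdot z)^2)\le h$.*

*Proof.* Fix such a $j$ and $z$, and consider one repetition. The truncated sum over the other members of the group of $j$ has mean at most $1/1000$. With probability at least $0.9$ it is below $1/100$, and then none of its terms is truncated.

Given this, consider the contributions of those other members to the numbers $A_q\cdot z$. Their sum of squares has mean below $1/100$ over the signs, so it is below $1/10$ with probability at least $0.9$. In that case the bucket of $j$ has $(A_q\cdot z)^2\ge(1-\sqrt{0.1})^2>0.4$, while the other buckets total less than $0.1$. So the bucket of $j$ is marked with probability at least $0.8$. By Hoeffding's inequality, $j$ is missed with probability at most $e^{-0.18R}$.

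For the number of reports, let $\lambda=2dG$. In each repetition, the marked buckets lie in some list of $\lambda$ of the $16\lambda$ buckets. There are at most $(16e)^{\lambda R}$ choices of $R$ such lists. For fixed lists, each track independently lands in at least half of them with probability at most $2^R16^{-R/2}=2^{-R}$. The probability that some choice of lists collects $8\lambda$ tracks is thus at most

$$(16e)^{\lambda R}\,n^{8\lambda}\,2^{-8\lambda R}\le(n^82^{-R})^\lambda .$$

This is at most $n^82^{-R}$ whenever the claimed bound is nontrivial. ∎

*Proof of Theorem 4.1.* A class involves at most $D$ cameras, and a camera is involved in at most $D$ classes. In round 1 a camera takes part in at most $D^3(L+1)$ sketches. Each consists of $32d^2GR$ integers of $O(b^2)$ bits. A class reports at most $16dG\cdot D^3(L+1)$ tracks, and each costs a camera $O(b)$ bits in round 2. Since $G\le(\Delta b/\gamma)^C\varepsilon^{-2}$, the size bounds follow.

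Inequality (11) is additive over classes, so fix a class $J$. Put $U_\ell=S_\ell\setminus(T_0\cup\dots\cup T_\ell)$. Each exceptional event below has probability $2^{-\Omega(C_0b)}$, and there are at most $C_02^{O(b)}$ of them over all classes. For large $C_0$, their total probability is at most $2^{-b}\le1/(2mn)$. In particular, we may assume that $S_L$ is empty and that the conclusion of Lemma 4.2 holds for every sketch.

*Step 1: unreported tracks are redundant.* For each $j$ with $\mu_j<\infty$, fix in advance $\tau$ and $z$ as in Proposition 3.4. Suppose that $\mu_j\le2^\ell H$. Then

$$\sum_{k\in S_\ell\cap J_\tau,\ k\ne j}\min\big(1,(a_k^\tau\cdot z)^2\big)$$

is a sum of independent variables in $[0,1]$ with mean at most $KH$. By Chernoff's bound it is at most $6KH$, except with probability $2^{-6KH}$. Adding the term of $j$ gives at most $h$, so $j\in S_\ell$ implies $j\in T_\ell$. Hence

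$$\mu_j>2^\ell H\qquad\text{for all }j\in U_\ell.\tag{12}$$

*Step 2: subsampling splits all level sets evenly.* After clearing denominators, $g_j(P)<t$ is an existential formula in $X\in\mathbb R^4$ with $O(D)$ polynomials of degree $O(D)$. Its free variables are $t$ and the at most $12D$ camera entries of the class. By (A2) and (A3), the number of sets

$$\{j\in J:g_j(P)\ge t\},\tag{13}$$

as $P$ and $t$ vary, is at most $(nD^{O(D)})^{O(D)}\le e^{O(D^2b)}$.

Condition on all random choices up to level $\ell$. These determine $U_\ell$. For $j\in U_\ell$ put $\sigma_j=1$ if $j\in S_{\ell+1}$, and $\sigma_j=-1$ otherwise. These signs are independent and uniform. By Hoeffding's inequality and a union bound, except with probability $2e^{O(D^2b)-\Lambda}$,

$$\Big|\sum_{j\in Y}\sigma_j\Big|\le\sqrt{2\Lambda|Y|}\tag{14}$$

for every intersection $Y$ of $U_\ell$ with a set (13).

*Step 3: summing over levels.* The rest is deterministic. Fix a $\gamma$-regular $P$ and a loss $\psi$. Write $\psi_j=\psi(g_j(P))$ and $F=\sum_{j\in J}\psi_j$, and define

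$$F_\ell=\sum_{j\in T_0\cup\dots\cup T_\ell}\omega_j\psi_j+2^\ell\sum_{j\in U_\ell}\psi_j .$$

Then $F_0=F$, and $F_L$ is the weighted cost of the output. The tracks first reported at level $\ell+1$, together with $U_{\ell+1}$, make up $U_\ell\cap S_{\ell+1}$. Therefore

$$F_{\ell+1}-F_\ell=\sum_{j\in U_\ell}\sigma_j2^\ell\psi_j .$$

By (8) and (12), each $2^\ell\psi_j$ in this sum is at most $F/H$. Since $\psi$ is nondecreasing, (14) applies to the sets $Y_s=\{j\in U_\ell:2^\ell\psi_j>s\}$. Using Cauchy–Schwarz and $\int_0^\infty|Y_s|\,ds\le F_\ell$, we get

$$|F_{\ell+1}-F_\ell|=\Big|\int_0^{F/H}\sum_{j\in Y_s}\sigma_j\,ds\Big|\le\int_0^{F/H}\sqrt{2\Lambda|Y_s|}\,ds\le\sqrt{\frac{2\Lambda FF_\ell}{H}} .$$

As long as $F_\ell\le2F$, the right side is at most $\varepsilon F/L$. Induction gives $|F_\ell-F|\le\ell\varepsilon F/L$ for all $\ell\le L$, which proves (11). ∎

### 4.2. Implementation Details

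Condition (R2) involves measurements that the root never sees, but the root can still enforce it. In round 1, let camera $i$ also send, for each neighbour $i'$, the list of cells that contain a measurement of a track shared with $i'$. As bitmaps, these lists take $O(\Delta\gamma^{-4})$ bits.

Let $\mathcal Q^*$ be the set of configurations that satisfy (R1) and (R3), and satisfy (R2) for every point of every listed cell. The root knows this set, and all its members are $\gamma$-regular. Rays vary by at most $\gamma/40$ over a cell, so $\mathcal Q^*$ contains every $2\gamma$-regular configuration. Applying (11) twice gives the following.

**Corollary 4.3.** *Assume the event of Theorem 4.1. Let $\mathcal Q$ be any set of configurations, for example the calibrated ones. If $\hat P\in\mathcal Q\cap\mathcal Q^*$ minimizes the weighted cost over this set to within a factor $c$, then*

$$F_\psi(\hat P)\le c\,\frac{1+\varepsilon}{1-\varepsilon}\,F_\psi(P)\qquad\text{for every }2\gamma\text{-regular }P\in\mathcal Q .$$

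The root can change the camera model, the loss or the starting point of its solver without further communication. Once the cameras are fixed, any other point can be triangulated by fetching its measurements.

The maps $\varphi_i$ and quantifier elimination occur only in the analysis. The cameras add up signed integer monomials. The root computes exact leverage scores of $32d\times d$ integer matrices and scans the track labels. Algorithm 1 therefore takes $(n+m\varepsilon^{-2})(\Delta b/\gamma)^C$ bit operations in total. The exponents are large and have not been optimized, and we make no claim of a speed-up at present problem sizes.

## 5. Lower Bounds

Our lower bounds already hold for a very small task. Take two calibrated cameras with $M_1=M_2=I$ and $c_1=0$. Let $P^{\rm f}$ be forward motion, $c_2=(0,0,1)$, and let $P^{\rm s}$ be sideways motion, $c_2=(1,0,0)$. Write $F$ for (2) with $\psi(s)=s$.

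In the *selection problem with factor $c$*, both configurations are promised to be $\gamma$-regular. With probability at least $2/3$, the root must name one whose cost is at most $c$ times the smaller of the two costs. Any output satisfying (11) solves this with $c=(1+\varepsilon)/(1-\varepsilon)$.

**Theorem 5.1.** *In the selection problem, camera 1 must exchange in the worst case:*

*(a) $\Omega(n)$ bits if only one round is used, for $c<2$, $\gamma=1/4$ and $B=1$;*

*(b) $\Omega(\min(n,\gamma^{-2}))$ bits in any number of rounds, for $c<2$ and $\gamma=2^{-B}\le1/8$;*

*(c) $\Omega(\min(n,\varepsilon^{-2}))$ bits in any number of rounds, for $c=1+\varepsilon$, $\gamma=1/4$ and $B=1$.*

*Proof.* Consider a track with measurements $u,u'$. Under $P^{\rm s}$, the exact image pairs are those with equal second coordinates. So the error is $(u_2-u_2')^2/2$.

Under $P^{\rm f}$, the closure of the set of exact pairs consists of the pairs on a common half-line from the origin. The half-line with unit direction $v$ costs

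$$|u|^2-(u\cdot v)_+^2+|u'|^2-(u'\cdot v)_+^2 .$$

If $u\cdot u'\le0$, the corresponding unit vectors satisfy $(\hat u\cdot v)_+^2+(\hat u'\cdot v)_+^2\le1$. The error is then $\min(|u|^2,|u'|^2)$, attained with $v$ along the longer vector.

Both configurations are $\gamma$-regular when all measurements have norm at least $2\gamma$. A *ballast* track, $u=(0,1)$ and $u'=(0,\tfrac12)$, costs $0$ under $P^{\rm f}$ and $1/8$ under $P^{\rm s}$. Tracks with $u=u'=(1,0)$ cost nothing, and we use them to pad instances to size $n$. In each reduction, one player simulates camera 1 and the other simulates camera 2 and the root.

(a) Camera 1 encodes $n$ bits by taking $u_j=(\tfrac12,0)$ or $(1,0)$. Camera 2 holds an index $j^*$. It takes $u'_{j^*}=(0,1)$, and $u_j'=(1,0)$ otherwise. Then $F(P^{\rm s})=\tfrac12$, while $F(P^{\rm f})$ is $\tfrac14$ or $1$ according to bit $j^*$. In one round, the message of camera 1 cannot depend on $j^*$. The protocol therefore solves the one-way index problem, which needs $\Omega(n)$ bits [11].

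(b) Let $n'=\min(n-4,\gamma^{-2}/16)$, and let the cameras hold sets $A,A'\subseteq\{1,\dots,n'\}$. Take $u_j=(1,0)$ for $j\in A$ and $(2\gamma,0)$ otherwise. Take $u_j'=(-1,0)$ for $j\in A'$ and $(-2\gamma,0)$ otherwise. Add four ballast tracks, so that $F(P^{\rm s})=\tfrac12$. If the sets are disjoint, then $F(P^{\rm f})=4\gamma^2n'\le\tfrac14$. Otherwise $F(P^{\rm f})\ge1$. Set disjointness needs $\Omega(n')$ bits [10].

(c) Let $n'=\lfloor\min(n/9,\varepsilon^{-2})\rfloor$. Each camera encodes $n'$ bits using the points $(1,1)$ and $(-1,1)$. Add $8n'$ ballast tracks. Then $F(P^{\rm s})=n'$, and $F(P^{\rm f})$ is twice the Hamming distance of the two strings. Since $2/\sqrt{n'}>\varepsilon$, the protocol distinguishes distances at most $n'/2-\sqrt{n'}$ from distances at least $n'/2+\sqrt{n'}$. This needs $\Omega(n')$ bits [3]. ∎

Two other features of Theorem 4.1 are also forced.

*The sign of $w$ must be left free.* Suppose that (1) also required $w>0$. Under $P^{\rm s}$, a track on the horizontal axis would have zero error exactly when $u_1\ge u_1'$. Take $u_j=(\mathbf 1[j\notin A],0)$ and $u'_j=(\mathbf 1[j\in A'],0)$. Then $F(P^{\rm s})=0$ if and only if $A\cap A'=\emptyset$, so (11) would need $\Omega(n)$ bits.

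*The number of retained tracks per camera must grow with $\Delta$.* Take $\Delta$ left and $\Delta$ right cameras, one track for each left–right pair, and all measurements equal to $(0,0)$. Place the left cameras at the origin and the right cameras at $(1,0,0)$, with $M_i=I$. Now move one left camera to $(0,1,0)$, and turn one right camera by $30^\circ$ about the second axis. This configuration is $1/4$-regular. The track shared by these two cameras has skew rays, and every other track has zero error. So any subset satisfying (11) contains all $m\Delta/2$ tracks.

## 6. Conclusion

Consider bundle adjustment with partitioned cameras, known correspondences and a view graph of bounded degree. Over regular configurations, we have shown that the objective can be approximated to relative error $\varepsilon$ in two rounds, with $\varepsilon^{-2}$ bits per camera up to factors polynomial in the word length and the logarithm of the problem size. Both the number of rounds and the dependence on $\varepsilon$ are optimal. Communication proportional to the number of points is therefore avoidable away from the epipoles, and unavoidable in the worst case near them.

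The exponents of $\Delta$ and $1/\gamma$ in our upper bound do not match the lower bounds. Determining them, and reducing the constants enough for an experimental comparison with consensus methods, remain open.
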